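# Unconnected Arguments Can Dictate Social Rankings in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Social ranking functions turn a ranking of sets of arguments into a ranking of single arguments. We ask how far the result can depend on arguments that are unconnected to the debate. For the complete, preferred, grounded and semi-stable extension rankings, adding isolated arguments one at a time to a suitable framework forces any prescribed eventually constant sequence of linear orders on a set of its arguments. This holds simultaneously for all social ranking functions that are Pareto-efficient in the rank-based sense of Bengel et al. For the lexicographic excellence operator, the sequences of total preorders that arise are exactly the eventually constant ones. A separate construction shows that Pareto-efficiency also rules out the Independence principle for the admissible ranking, whereas the two are compatible for the conflict-free ranking. Finally, we replace the rank of a set by a vector and obtain, for all six rankings, a semantics that satisfies Independence and refines skeptical and credulous acceptance.

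## 1 Introduction

Argument-ranking semantics compare the strength of individual arguments in a debate. Among the most basic requirements on them is *Independence* (Amgoud and Ben-Naim 2013): the comparison of two arguments should not change when an unrelated debate is placed next to theirs.

Bengel et al. (2025) proposed a family of argument rankings built in two stages. An extension-ranking semantics (Skiba et al. 2021) orders the sets of arguments, and a social ranking function (Moretti and Öztürk 2017) derives an order on single arguments. As the first order is only partial, they measure a set by its *rank*, the length of a longest chain that ends in it. They show that two axioms stated in terms of ranks, Pareto-efficiency and Independence from the worst set, suffice to place skeptically accepted arguments before credulously accepted ones, and these before rejected ones. Their main instance is the lexicographic excellence operator, *lex-cel* (Bernardi, Lucchetti and Moretti 2019).

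In this paper, we ask what unconnected arguments can do to such a ranking. Every ingredient of the extension rankings is computed component by component, so one might expect no effect. Longest chains, however, do not behave in this way.

We first show that one isolated argument can reverse lex-cel on a path with five arguments. We then prove that, for the complete, preferred, grounded and semi-stable rankings, the number of isolated arguments can select the outcome from an arbitrary finite list of linear orders. No Pareto-efficient function escapes this, and it happens among arguments that all belong to the unique preferred extension (Theorem 1). For lex-cel, we characterise the possible behaviours exactly (Theorem 2). For the admissible ranking, a single unconnected attack can force a reversal (Theorem 3). The two general constructions use self-attacking arguments.

We then give a *layered rank* that restores Independence and keeps the refinement of acceptance (Theorem 4). It also shows that, of the six extension rankings considered, the conflict-free one is the only one for which Pareto-efficiency and Independence are compatible. Sections 2 and 3 provide the background, Section 4 contains the results, and Sections 5 and 6 discuss related work and conclude. The proof of Theorem 3 is in the appendix.

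## 2 Preliminaries

We write $E+a$ for $E\cup\{a\}$.

**Abstract Argumentation Frameworks.** An *argumentation framework* (AF) is a finite directed graph $F=(A,R)$ of arguments and attacks (Dung 1995). For $E\subseteq A$, let $E^+$ contain the arguments attacked by $E$, and $E^-$ those that attack a member of $E$. The set $E$ *defends* $a$ if all attackers of $a$ lie in $E^+$, and $\mathcal F(E)$ is the set of arguments that $E$ defends.

A set is *conflict-free* ($cf$) if it contains no attack. A conflict-free set $E$ is *admissible* ($ad$) if $E\subseteq\mathcal F(E)$, and *complete* ($co$) if $E=\mathcal F(E)$. The *preferred* extensions ($pr$) are the maximal admissible sets, and the *grounded* extension ($gr$) is the least complete set. The *semi-stable* extensions ($sst$) are the complete sets with maximal $E\cup E^+$. For a semantics $\sigma$, an argument is *skeptically accepted*, *credulously accepted* or *rejected* if it lies in all, some or none of the $\sigma$-extensions.

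We write $F\oplus G$ for the disjoint union of two AFs. By $I_t$ we denote a set of $t$ new arguments, as well as the AF on this set without attacks.

**Argument-ranking Semantics.** An *argument-ranking semantics* assigns to each AF $F$ a preorder $\succeq_F$ on its arguments, with strict part $\succ_F$ and symmetric part $\simeq_F$.

**Definition 1.** An argument-ranking semantics satisfies

- *Independence* if, for all $F,G$ and all arguments $a,b$ of $F$, we have $a\succeq_F b$ iff $a\succeq_{F\oplus G}b$;
- *$\sigma$-Refinement* if it ranks skeptically accepted arguments strictly above all others, and credulously accepted arguments strictly above rejected ones;
- *Self-Contradiction* if it ranks self-attacking arguments strictly below all others.

Independence is usually required only for connected $F$. Our counterexamples have connected $F$, and our positive results hold for all $F$.

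**Extension-ranking Semantics.** Let $\mathcal F^*(E)$ be obtained from $E$ by repeatedly adding all arguments outside $E^-$ that the current set defends. Consider the maps

$$
\begin{aligned}
CF(E)&=R\cap(E\times E), & UD(E)&=E\setminus\mathcal F(E), & DN(E)&=\mathcal F^*(E)\setminus E,\\
UA(E)&=A\setminus(E\cup E^+), & OUT(E)&=A\setminus E, & IN(E)&=E.
\end{aligned}
$$

**Definition 2** (Skiba et al. 2021). Each of the following semantics $\tau$ is given by a list $(\alpha_1,\dots,\alpha_d)$ of *layers*.

| $\tau$ | layers |
|---|---|
| $r\text{-}cf$ | $CF$ |
| $r\text{-}ad$ | $CF,\ UD$ |
| $r\text{-}co$ | $CF,\ UD,\ DN$ |
| $r\text{-}pr$ | $CF,\ UD,\ OUT$ |
| $r\text{-}gr$ | $CF,\ UD,\ DN,\ IN$ |
| $r\text{-}sst$ | $CF,\ UD,\ DN,\ UA$ |

We have $E\equiv E'$ if the two sets agree on all layers. We have $E\sqsupset E'$, read "$E$ is above $E'$", if $\alpha_j(E)\subsetneq\alpha_j(E')$ for the first layer on which they differ. The union of these relations is $\sqsupseteq$.

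The maximal, or *most plausible*, sets of $r\text{-}\sigma$ are exactly the $\sigma$-extensions. Each layer splits over disjoint unions:

$$\alpha_{F\oplus G}(E\cup J)=\alpha_F(E)\cup\alpha_G(J).\tag{1}$$

Let $\mathcal T=\{r\text{-}co,r\text{-}pr,r\text{-}gr,r\text{-}sst\}$. For $\tau\in\mathcal T$ and $J\subseteq I_t$, the first two layers of $J$ are empty and the third is $I_t\setminus J$.

## 3 Social Ranking

A *social ranking function* $\xi$ maps a preorder on the subsets of a finite set to a preorder on its elements. Applying $\xi$ to an extension-ranking semantics $\tau$ gives an argument-ranking semantics $\xi_\tau$.

**Definition 3** (Bengel et al. 2025). The *rank* of $E$ is the largest number of sets in a chain $E_1\sqsupset\dots\sqsupset E_k=E$. We say that $a$ *Pareto-dominates* $b$ if

$$\operatorname{rank}(Z+a)\le\operatorname{rank}(Z+b)$$

for all $Z$ that contain neither argument, with strict inequality for some $Z$. A social ranking function is *Pareto-efficient* if it then always ranks $a$ strictly above $b$.

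Lex-cel compares the numbers of sets of rank $1$ that contain $a$ and $b$, then those of rank $2$, and so on. It is convenient to express this by a polynomial.

**Definition 4.** Let $\varepsilon(E)=|E\cap\{a\}|-|E\cap\{b\}|$ and

$$\Delta(q)=\sum_E\varepsilon(E)\,q^{\operatorname{rank}(E)}.$$

Under *lex-cel*, $a\succ b$ if the lowest nonzero coefficient of $\Delta$ is positive, and $a\simeq b$ if $\Delta=0$.

Since $\Delta=\sum_Z\big(q^{\operatorname{rank}(Z+a)}-q^{\operatorname{rank}(Z+b)}\big)$, lex-cel is Pareto-efficient.

To compute ranks, we group sets by their first layers. A *$j$-class* is an equivalence class of sets that agree on $\alpha_1,\dots,\alpha_j$. The comparison of sets from different $j$-classes depends only on the classes, so the classes are partially ordered as well. For a set $E$ in a $j$-class $C$, we use three quantities:

- the *height* $h(C)$ is the largest number of sets in a strict chain in $C$;
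- the *position* $\operatorname{pos}(E)$ is the largest number of sets in a strict chain in $C$ that lies above $E$;
- the *entry* $\operatorname{ent}(C)$ is the largest total height of a chain of $j$-classes above $C$.

**Lemma 1.** $\operatorname{rank}(E)=1+\operatorname{ent}(C)+\operatorname{pos}(E)$.

*Proof.* A chain above $E$ passes through a chain of classes above $C$ and then continues inside $C$. Its pieces in different classes can be chosen independently. ∎

We call the $1$-classes *conflict classes*. The *support* of $E$ is the set of arguments that occur in $CF(E)$. A conflict class is determined by its support, and one class is above another iff its support is a proper subset of the other's.

## 4 Unconnected Arguments and Social Rankings

We begin with a small example.

**Example 1.** Let $F$ be the path $a\leftarrow s\to b\to c\to d$, let $I_1=\{z\}$ and let $\tau\in\mathcal T$. The table lists the conflict-free sets of $F$ by $2$-class. Within each class, $DN$ and $OUT$ give the same strict order, so the ranks do not depend on $\tau$.

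| $UD(E)$ | sets $E$ | rank of $E$ in $F$ | rank of $E+z$ in $F\oplus I_1$ |
|---|---|---|---|
| $\emptyset$ | $sc,\ s,\ \emptyset$ | 1, 2, 3 | 1, 2, 3 |
| $a$ | $a$ | 4 | 5 |
| $b$ | $bd,\ b$ | 4, 5 | 5, 6 |
| $c$ | $c$ | 4 | 5 |
| $d$ | $sd,\ d$ | 4, 5 | 5, 6 |
| $ac$ | $ac$ | 5 | 7 |
| $ad$ | $ad$ | 6 | 8 |
| $ab$ | $abd,\ ab$ | 6, 7 | 8, 9 |

In $F\oplus I_1$, leaving out $z$ increases the rank by one. Sets with conflicts come after all conflict-free sets.

In $F$, lex-cel finds ties up to rank $5$, and at rank $6$ the set $ad$ gives $a\succ b$. In $F\oplus I_1$, there is a tie up to rank $5$. At rank $6$, the sets $bd$ and $bz$ outnumber the set $a$, so $b\succ a$.

Intuitively, an isolated argument lengthens a chain in every $2$-class that the chain visits. It therefore penalises some sets more than others. This leads to two research questions.

**RQ1.** Which changes can unconnected arguments cause, and can a different Pareto-efficient function avoid them?

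**RQ2.** Can Independence be restored without discarding the comparisons made by the extension ranking?

### 4.1 Adding Isolated Arguments

For the semantics in $\mathcal T$, any finite list of rankings can be prescribed.

**Theorem 1.** *Let $M$ be a set of $m\ge2$ arguments, let $T\ge1$, and let $\succeq_0,\dots,\succeq_T$ be total preorders on $M$. Put $\succeq_t\;=\;\succeq_T$ for $t>T$. There is a connected AF $F$ with $O(m^2T^3)$ arguments, whose unique preferred extension contains $M$, such that the following holds in $F\oplus I_t$ for all $\tau\in\mathcal T$, all $t\ge0$ and all distinct $a,a'\in M$:*

1. *If $a\succ_t a'$, then $a$ Pareto-dominates $a'$.*
2. *If $a\simeq_t a'$, then $\operatorname{rank}(Z+a)=\operatorname{rank}(Z+a')$ for all $Z$ that contain neither argument.*

*In particular, if the $\succeq_t$ are linear orders, every Pareto-efficient social ranking function orders $M$ by $\succeq_t$ in $F\oplus I_t$.*

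The idea is to make the members of $M$ interchangeable in all sets except those of the form $K+a$, for one fixed set $K$. Above $K+a$ we place $T+1$ competing families of chains. Their lengths are affine in $t$, and family $u$ provides the longest chain when $t=u$.

*Proof.* Let $\ell_u(a)\in\{0,\dots,m-1\}$ be the number of members of $M$ that are strictly better than $a$ in $\succeq_u$. Then $a\succeq_u a'$ iff $\ell_u(a)\le\ell_u(a')$.

*Construction.* For each pair $p=(a,u)\in M\times\{0,\dots,T\}$, create a *track* $Y_p$ of new arguments with a subset $X_p$, where

$$|X_p|=2mu+1,\qquad |Y_p|=m(T+2)^2-mu(u+2)+\ell_u(a).$$

Note that $|Y_p|-|X_p|\ge4m-1>0$. We call $a$ the *owner* of $p$. Create also the *markers* $K_p=\{k_p\}\cup\{k_x\mid x\in X_p\}$. Let $Y$ be the union of the tracks and $K$ the set of all markers.

For each $k\in K$, create a *guard* $e_k$ and a *challenger* $c_k$, and let $B$ be the set of all guards and challengers. With one further argument $g$, put $A=M\cup Y\cup K\cup B\cup\{g\}$. The attacks are the following.

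- Every member of $K\cup B$ attacks itself.
- Every member of $Y_p$ attacks all of $M$ and all of $Y\setminus Y_p$.
- The guard $e_k$ attacks every argument, and $k$ attacks $e_k$.
- For $k\in K_p$, the challenger $c_k$ attacks $k$ and all of $M$. It is attacked by all of $Y\setminus Y_p$ and by every member of $M$ other than the owner of $p$. If $k=k_x$, it is also attacked by $x$ and by all of $Y_p\setminus X_p$.
- The argument $g$ attacks, and is attacked by, every argument outside $M+g$.

This AF is connected and has the stated size. A nonempty admissible set avoids $K\cup B$ and must attack the guards, so it contains $g$ and lies within $M+g$. As $M+g$ is admissible, it is the unique preferred extension.

Fix $\tau$, $t$, $a$ and $a'$, and let $v=\min(t,T)$. It suffices to show that, for every $Z$ that avoids $a$ and $a'$,

$$
\operatorname{rank}(Z+a)-\operatorname{rank}(Z+a')=
\begin{cases}\ell_v(a)-\ell_v(a')&\text{if }Z\cap A=K,\\ 0&\text{otherwise.}\end{cases}\tag{2}
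$$

We apply Lemma 1 to conflict classes. Those of $F\oplus I_t$ consist of the sets $E\cup J$, where $E$ ranges over a conflict class of $F$ and $J\subseteq I_t$. Let $\pi$ be the transposition of $a$ and $a'$.

*Step 1: $\pi$ preserves entries.* Each member of $M$ is in conflict with exactly the arguments in $Y\cup B$. Hence $\pi$ permutes the conflict classes and preserves their order. A class whose support avoids $M$ is mapped onto itself.

Suppose that the support of $E\subseteq A$ meets $M$. Then $E$ meets both $M$ and $Y\cup B$, so every member of $E$ takes part in a conflict. Thus $E$ equals its support and is alone in its conflict class in $F$. In $F\oplus I_t$ this class has height $t+1$, and $\operatorname{pos}(E\cup J)=t-|J|$.

It follows that $\pi$ preserves all heights, and hence all entries. This also proves (2) whenever $Z$ meets $Y\cup B$. For all other $Z$, the sets $Z+a$ and $Z+a'$ have the same support $S\subseteq K+g$, and it remains to compare their positions.

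*Step 2: the case $S\ne K$.* Every $E\subseteq A$ with support $S$ avoids $B$ and is of one of two kinds.

- If $g\in E$, then $E\subseteq K\cup M\cup\{g\}$. The set $E$ defends itself and all of $M$, and every argument outside $M+g$ attacks $g$. Hence $UD(E)=\emptyset$ and $DN(E)=UA(E)=M\setminus E$.
- If $g\notin E$, then $E$ misses some marker $k$. It does not attack $e_k$ and so defends nothing. Hence $UD(E)=E$.

In both cases $UD$ commutes with $\pi$. Two distinct sets of this class have the same value of $UD$ only if each of them is empty or of the first kind. On such sets, all layers commute with $\pi$. By (1), $\pi$ is therefore an order automorphism of the class in $F\oplus I_t$, and it preserves positions.

*Step 3: the case $S=K$.* In $F$, this class consists of the sets $K\cup M'$ with $M'\subseteq M$ and the sets $K\cup L$ with $\emptyset\ne L\subseteq Y_p$ for some $p$. All of them attack $g$ and every guard. A marker $k$ is therefore defended iff $c_k$ is attacked. Moreover, $K\cup L$ defends all of $Y_p$, and $K\cup M'$ defends no member of $M$. This gives

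$$
\begin{aligned}
UD(K)&=K,\\
UD(K+a)&=\{a\}\cup\textstyle\bigcup_u K_{(a,u)},\\
UD(K\cup M')&=M' &&\text{if }|M'|\ge2,\\
UD(K\cup L)&=\{k_p\} &&\text{if }L\not\subseteq X_p,\\
UD(K\cup L)&=\{k_p\}\cup\{k_x\mid x\in X_p\setminus L\} &&\text{if }L\subseteq X_p.
\end{aligned}
$$

Every argument outside $K\cup Y_p\cup M$ attacks $K\cup L$, and $K\cup Y_p$ defends no member of $M$. Hence $DN(K\cup L)=Y_p\setminus L$. For every $\tau\in\mathcal T$, each $2$-class within this conflict class of $F\oplus I_t$ is thus ordered by inclusion, with larger sets above smaller ones.

If $|M'|\ge2$, the sets of the class above $K\cup M'\cup J$ are all of the form $K\cup M''\cup J'$ with $M''\subseteq M'$ and $|M''|\ge2$. The position then depends only on $|M'|$ and $|J|$. This proves (2) for all $Z$ with $Z\cap A\neq K$.

Finally, consider $(K+a)\cup J$. Above it in its own $2$-class, the longest chain has $t-|J|$ sets. The other sets above it in the conflict class are exactly those built from tracks owned by $a$. Sets from different tracks are incomparable, because of the markers $k_p$.

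Within the track $p=(a,u)$, the best $2$-class has $UD=\{k_p\}$. Its height is $|Y_p|+t$, as witnessed by a chain from $L=Y_p$, $J'=I_t$ down to a singleton $L\subseteq Y_p\setminus X_p$ with $J'=\emptyset$. The remaining $2$-classes correspond to the nonempty proper subsets of $X_p$. Each has height $t+1$, and a longest chain contains $|X_p|-1$ of them. The track therefore contributes

$$|Y_p|+t+2mu(t+1)=m(T+2)^2+t+mt^2-m(t-u)^2+\ell_u(a).$$

For $u\ne v$ we have $(t-u)^2\ge(t-v)^2+1$, while $0\le\ell_u(a)\le m-1$. So the maximum is attained at $u=v$. Thus $\operatorname{pos}((K+a)\cup J)$ equals $\ell_v(a)$ plus a term that does not depend on $a$, which completes the proof of (2). ∎

For lex-cel, this accounts for every possible behaviour.

**Theorem 2.** *Let $\tau\in\mathcal T$ and let $(\succeq_t)_{t\ge0}$ be a sequence of total preorders on a finite set $M$. The following are equivalent:*

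1. *There is an AF $F$ containing $M$ such that, for all $t$, $\text{lex-cel}_\tau$ orders $M$ by $\succeq_t$ in $F\oplus I_t$.*
2. *The sequence is eventually constant.*

*Proof.* The case $|M|\le1$ is trivial. Otherwise, Theorem 1 shows that the second statement implies the first. For the converse, fix $F=(A,R)$ and $a,b\in A$. We apply Lemma 1 to $2$-classes. These correspond to the $2$-classes of $F$, and their order does not depend on $t$.

Let $C$ be a $2$-class of $F$. The $3$-classes within its counterpart in $F\oplus I_t$ are given by pairs $(D,J)$, where $D\subseteq C$ is a $3$-class of $F$ and $J\subseteq I_t$. They are ordered componentwise, and $(D,J)$ has height $h(D)$. A chain of pairs has at most $t$ steps that leave $D$ unchanged, and these can all be taken at the same $D$. The counterpart of $C$ therefore has height

$$\max_{D_1\sqsupset\dots\sqsupset D_r}\Big(\sum_i h(D_i)+t\max_i h(D_i)\Big).$$

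Hence every entry is a maximum of finitely many affine functions of $t$ with nonnegative integer coefficients. For all large $t$, we can thus write $1+\operatorname{ent}=\lambda_Et+\mu_E$ for the class of $E$, with $\lambda_E,\mu_E\in\mathbb N$.

Every set above $E\cup J$ in its $2$-class contains $J$. Deleting $J$ shows that $\operatorname{pos}(E\cup J)$ depends only on $E$ and $s=t-|J|$. We denote it by $p_E(s)$ and note that $p_E(s)\ge s$.

For large $t$, the polynomial of Definition 4 in $F\oplus I_t$ is therefore

$$
\Delta(q)=\sum_{\lambda,k}c_{\lambda,k}(t)\,q^{\lambda t+k},
\qquad
c_{\lambda,k}(t)=\sum_{\substack{E\subseteq A,\ s\ge0\\ \lambda_E=\lambda,\ \mu_E+p_E(s)=k}}\varepsilon(E)\binom ts .
$$

Only $s\le k$ can occur in the second sum, so each $c_{\lambda,k}$ is a polynomial in $t$. If all of them vanish identically, then $a\simeq b$ for all large $t$.

Otherwise, let $(\lambda,k)$ be lexicographically least with $c_{\lambda,k}\ne0$. For $t>k$, every other nonzero term has an exponent larger than $\lambda t+k$. The sign of $c_{\lambda,k}(t)$ is eventually constant and nonzero, and it then decides the comparison. As $M$ has finitely many pairs, the sequence is eventually constant. ∎

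### 4.2 The Admissible Ranking

Isolated arguments leave $CF$ and $UD$ unchanged, so the construction above does not apply to $r\text{-}ad$. However, one unconnected attack suffices for a reversal.

**Theorem 3.** *Let $G$ consist of two arguments, one of which attacks the other. There is a connected AF $F$ with 13 arguments, including $a$ and $b$, such that under $r\text{-}ad$ the argument $a$ Pareto-dominates $b$ in $F$, and $b$ Pareto-dominates $a$ in $F\oplus G$.*

### 4.3 Restoring Independence

To address RQ2, we measure each layer separately. The $0$-class of a set is the whole power set.

**Definition 5.** Let $\tau$ have layers $\alpha_1,\dots,\alpha_d$. Let $\rho_j(E)$ be the largest $k$ for which the $(j-1)$-class of $E$ contains sets $E=E_0,\dots,E_k$ with

$$\alpha_j(E_0)\supsetneq\dots\supsetneq\alpha_j(E_k).$$

The *layered rank* of $E$ is $\rho(E)=(\rho_1(E),\dots,\rho_d(E))$. The total extension-ranking semantics $\hat\tau$ orders sets lexicographically by layered rank, with smaller vectors being better.

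In words, $\rho(E)$ records how many improvements are possible in each layer while the earlier layers are held fixed.

**Lemma 2.** *For each $\tau$ of Definition 2:*

1. *$E\equiv E'$ implies $\rho(E)=\rho(E')$, and $E\sqsupset E'$ implies $\rho(E)<_{\mathrm{lex}}\rho(E')$.*
2. *$\rho(E)=0$ iff $E$ is most plausible under $\tau$.*
3. *$\rho_{F\oplus G}(E\cup J)=\rho_F(E)+\rho_G(J)$.*

*Proof.* Sets that agree on the first $j$ layers have the same values $\rho_1,\dots,\rho_j$. If they first differ on $\alpha_j$, a strictly smaller value of $\alpha_j$ gives a strictly smaller $\rho_j$. This proves the first claim.

For the second, $\rho_j(E)>0$ holds iff some set agrees with $E$ before layer $j$ and is strictly smaller on that layer.

By (1), the $(j-1)$-class of $E\cup J$ is the product of those of $E$ and $J$. Its values of $\alpha_j$ form the product of the two corresponding inclusion orders. In a product of finite partial orders, the largest number of descending steps from a pair is the sum of the numbers for its coordinates. This proves the third claim. ∎

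**Theorem 4.** *Let $\tau=r\text{-}\sigma$ be any of the six semantics of Definition 2. Then $\text{lex-cel}_{\hat\tau}$ satisfies Independence, $\sigma$-Refinement and Self-Contradiction. Moreover, if $Z+a\sqsupseteq Z+b$ holds under $\tau$ for all $Z$ that avoid $a$ and $b$, strictly for some $Z$, then it ranks $a$ strictly above $b$.*

*Proof.* Use one variable for each layer, and put

$$\hat\Delta_F=\sum_E\varepsilon(E)\,\mathbf q^{\rho_F(E)}.$$

The ranks of $\hat\tau$ enumerate the attained vectors in lexicographic order. So $\text{lex-cel}_{\hat\tau}$ compares $a$ and $b$ by the coefficient of the lexicographically least monomial of $\hat\Delta_F$, with a tie iff $\hat\Delta_F=0$. By Lemma 2,

$$\hat\Delta_{F\oplus G}=\hat\Delta_F\cdot\sum_J\mathbf q^{\rho_G(J)}.\tag{3}$$

The second factor has a positive constant term. Since the lexicographic order is invariant under translation, multiplying by this factor preserves the least monomial and the sign of its coefficient. Independence follows.

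The constant term of $\hat\Delta_F$ is the number of $\sigma$-extensions that contain $a$ minus the number that contain $b$. It is positive in both situations covered by $\sigma$-Refinement.

If $b$ attacks itself and $a$ does not, then $\rho_1(\{a\})=0$, whereas $\rho_1(E)>0$ for every $E$ containing $b$. This gives Self-Contradiction.

Under the hypothesis of the last claim, Lemma 2 shows that $a$ Pareto-dominates $b$ with respect to $\hat\tau$. The claim follows since lex-cel is Pareto-efficient. ∎

We can now complete the answer to RQ1.

**Corollary 1.** *Let $\tau$ be one of the six semantics of Definition 2. There is a Pareto-efficient social ranking function $\xi$ such that $\xi_\tau$ satisfies Independence if and only if $\tau=r\text{-}cf$.*

*Proof.* For $r\text{-}cf$ we have $\rho(E)=\operatorname{rank}(E)-1$. Hence $\text{lex-cel}_\tau=\text{lex-cel}_{\hat\tau}$, and Theorem 4 applies. Theorem 3 excludes $r\text{-}ad$. Theorem 1, applied to the two linear orders on two arguments, excludes the semantics in $\mathcal T$. ∎

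The layered rank also identifies verdicts of the original lex-cel that are safe. Call a set *leading* if all its layers except possibly the last are empty. These are the conflict-free sets for $r\text{-}ad$, the admissible sets for $r\text{-}co$ and $r\text{-}pr$, and the complete sets for $r\text{-}gr$ and $r\text{-}sst$.

**Proposition 1.** *Suppose that $\text{lex-cel}_\tau$ gives $a\succ_F b$, and that the first difference occurs at the rank of a leading set. Then $a\succ_{F\oplus G}b$ for every $G$, under both $\text{lex-cel}_\tau$ and $\text{lex-cel}_{\hat\tau}$.*

*Proof.* In any AF, the leading sets lie above all others and occupy an initial interval of ranks. They are exactly the sets whose layered rank has the form $(0,\dots,0,k)$, and then $k=\operatorname{rank}(E)-1$. The corresponding initial part of $\Delta$ therefore has the same coefficients as $\hat\Delta(0,\dots,0,q)$. By (3), passing to $F\oplus G$ multiplies the latter by a polynomial with positive constant term. ∎

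Example 1 shows that, for $\tau\in\mathcal T$, the leading sets cannot be replaced by all conflict-free sets in this statement.

## 5 Related Work

The closest work is that of Bengel et al. (2025), from which we take ranks, Pareto-efficiency and $\sigma$-Refinement. That paper does not treat Independence. By Corollary 1, no function meeting its sufficient condition for refinement gives an independent semantics on any of the five multi-layer rankings. A workshop version (Bengel et al. 2024) also examines argument-ranking principles for lex-cel. We could not consult its full text, so we claim no priority for the bare observation that lex-cel violates Independence.

Skiba et al. (2025) study unconnected components at the level of sets, through their principles of composition and decomposition. Our results concern the subsequent passage to ranks and single arguments. Comparing layers by cardinality, a variant they also consider, is another way to obtain additive vectors. For $r\text{-}pr$, however, its best sets are the admissible sets of maximum size, whereas the layered rank retains all preferred extensions. Bonzon et al. (2018) combine extension-based and ranking-based semantics by other means.

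In social ranking, Suzuki, Aleandri and Moretti (2025) study several independence axioms. These modify a total ranking of coalitions over a fixed set of individuals, and so differ from the principle studied here. The last property in Theorem 4 is the *strict desirability* axiom of Aleandri, Fritz and Moretti (2024), read over a partial preorder. It coincides with Pareto-efficiency on total preorders, while Theorem 4 and Corollary 1 separate the two for partial ones. The format of Theorem 1, in which an arbitrary list of outcomes is realised at once, is in the spirit of Saari's (1989) results on voting paradoxes.

## 6 Conclusion

We have determined when rank-based Pareto-efficiency is compatible with Independence for six standard extension rankings. It is compatible only for the conflict-free ranking. For the complete, preferred, grounded and semi-stable rankings, isolated arguments can drive lex-cel through every eventually constant sequence of total preorders, and through no other sequence. Measuring the layers separately removes this dependence and keeps the refinement of acceptance.

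Two questions remain open. Our impossibility proofs use self-attacks, and we do not know whether they extend to acyclic AFs for all Pareto-efficient functions, although Example 1 settles this for lex-cel with $\tau\in\mathcal T$. Also, the layered rank uses the layers of $\tau$. It would be interesting to obtain the properties in Theorem 4 from a natural rule that sees only the preorder on sets.

## References

Aleandri, M.; Fritz, F.; and Moretti, S. 2024. Desirability and Social Rankings. arXiv:2404.18755.

Amgoud, L.; and Ben-Naim, J. 2013. Ranking-Based Semantics for Argumentation Frameworks. In *Proc. SUM 2013*.

Bengel, L.; Buraglio, G.; Maly, J.; and Skiba, K. 2024. An Extension-Based Argument-Ranking Semantics: Social Rankings in Abstract Argumentation. In *Proc. NMR 2024*, CEUR-WS 3835, 61–71.

Bengel, L.; Buraglio, G.; Maly, J.; and Skiba, K. 2025. An Extension-Based Argument-Ranking Semantics: Social Rankings in Abstract Argumentation. In *Proc. AAAI 2025*. Long version: arXiv:2412.13632.

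Bernardi, G.; Lucchetti, R.; and Moretti, S. 2019. Ranking Objects from a Preference Relation over Their Subsets. *Social Choice and Welfare* 52(4): 589–606.

Bonzon, E.; Delobelle, J.; Konieczny, S.; and Maudet, N. 2018. Combining Extension-Based Semantics and Ranking-Based Semantics for Abstract Argumentation. In *Proc. KR 2018*.

Dung, P. M. 1995. On the Acceptability of Arguments and Its Fundamental Role in Nonmonotonic Reasoning, Logic Programming and n-Person Games. *Artificial Intelligence* 77(2): 321–357.

Moretti, S.; and Öztürk, M. 2017. Some Axiomatic and Algorithmic Perspectives on the Social Ranking Problem. In *Proc. ADT 2017*, 166–181.

Saari, D. G. 1989. A Dictionary for Voting Paradoxes. *Journal of Economic Theory* 48(2): 443–475.

Skiba, K.; Rienstra, T.; Thimm, M.; Heyninck, J.; and Kern-Isberner, G. 2021. Ranking Extensions in Abstract Argumentation. In *Proc. IJCAI 2021*.

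Skiba, K.; Rienstra, T.; Thimm, M.; Heyninck, J.; and Kern-Isberner, G. 2025. Extension-ranking Semantics for Abstract Argumentation. arXiv:2504.21683.

Suzuki, T.; Aleandri, M.; and Moretti, S. 2025. Independence Axioms in Social Ranking. arXiv:2506.21836.

## Appendix

### Proof of Theorem 3

The arguments of $F$ are $a,b,y_1,y_2,z_1,z_2$ and the members of $X=\{x_1,x_2,x_3\}$ and $U=\{c_1,c_2,u_1,u_2\}$. Indices in $X$ are taken modulo $3$. For $i\in\{1,2\}$, the attacks are the following.

- The arguments $a$, $b$ and all members of $U$ attack themselves, and $b$ attacks $a$.
- Each $x_j$ attacks $x_{j+1}$ and $a$.
- The argument $y_i$ attacks $c_i$, and $c_i$ attacks all of $X$.
- Every member of $U$ attacks $c_1$ and $c_2$, and $a$ attacks $c_1$.
- The arguments $a$, $b$ and all members of $X$ attack $u_i$, and $u_i$ attacks $z_i$.

This AF is connected. We write $[S]$ for the conflict class with support $S$, and $Z$ always denotes a set of arguments of $F$ that avoids $a$ and $b$. Classes whose support contains both $a$ and $b$ never lie above $Z+a$ or $Z+b$, so we ignore them.

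*Conflict classes.* If $Z$ has support $S\ne\emptyset$, then $Z\cap X\subseteq S$, and the sets $Z+a$ and $Z+b$ lie in $[S+a]$ and $[S+b]$. If $Z$ is conflict-free, then $Z+b\in[b]$, and $Z+a$ lies in $[a]$ or in some $[ax_j]$.

The following facts determine $UD$ on sets that avoid $U$ and do not contain both $a$ and $b$:

- The $y_i$ are always defended, $b$ defends itself, and $a$ is undefended in $Z+a$.
- The $z_i$ are defended iff the set meets $X\cup\{a,b\}$.
- The argument $x_j$ is defended iff the set contains $x_{j+1}$, $y_2$ and at least one of $y_1$ and $a$.

From these we obtain the heights and positions.

(H1) The values of $UD$ on $[\emptyset]$ are the subsets of $\{z_1,z_2\}$ and the singletons $\{x_j\}$. So $h([\emptyset])=3$.

(H2) The classes $[a]$ and $[ax_j]$ have height $1$. On $[b]$ we have $UD(Z+b)=Z\cap X$, so the height is $2$ and $\operatorname{pos}(Z+b)=|Z\cap X|$.

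(H3) For $P\subseteq X$ with $|P|\ge2$, the classes $[P]$, $[P+a]$ and $[P+b]$ have height $2$. If $Z$ has support $P$, then $\operatorname{pos}(Z+a)=0$ iff $y_2\in Z$, and $\operatorname{pos}(Z+b)=0$ iff $y_1,y_2\in Z$.

Two further facts concern classes that involve $U$.

(H4) If $S$ meets $U$, then $[S+a]$ and $[S+b]$ have height $1$. Indeed, sets in such a class differ only in the $y_i$ and $z_i$. These are defended, and they attack nothing that is not already attacked.

(H5) For $u\in U$, the class $[u]$ has height at least $2$. To see this, choose $i$ with $u\ne u_i$. Then $\{u,z_i\}\in[u]$ and $UD(\{u,z_i\})=UD(\{u\})+z_i$.

*Entries.* The AF $G$ has two conflict classes: $D_0$, of height $2$, and below it $D_1$, of height $1$. In $F\oplus G$, the class $(C,D)$ has height $h(C)+h(D)-1$, and positions add up.

For a chain $[\emptyset]=C_0\sqsupset\dots\sqsupset C_r=C$ of classes of $F$ with heights $h_0,\dots,h_r$, define

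$$\Phi=\sum_{i<r}h_i,\qquad \Phi_0=\Phi+r,\qquad \Phi_1=\Phi+\max_{0\le j\le r}(h_j+j+1).$$

Maximising over these chains gives the entries of $C$ in $F$, of $(C,D_0)$ and of $(C,D_1)$, respectively. In $\Phi_1$, the index $j$ marks the class at which the chain passes from $D_0$ to $D_1$. All three quantities are monotone under inserting classes into a chain.

*Case 1: $Z$ avoids $U$.* Let $n=|Z\cap X|$. The maximal chains have the following heights, with the largest values of $(\Phi,\Phi_0,\Phi_1)$ shown next to them.

| $n$ | heights towards $Z+a$ | values | heights towards $Z+b$ | values |
|---|---|---|---|---|
| 0 | $3,1$ | $(3,4,7)$ | $3,2$ | $(3,4,7)$ |
| 1 | $3,1,1$ | $(4,6,8)$ | $3,2$ | $(3,4,7)$ |
| 2 or 3 | $3,1,1$ and $n-1$ twos, or $3$ and $n$ twos | $(2n+1,\,3n+2,\,3n+5)$ | $3$ and $n$ twos | $(2n+1,\,3n+1,\,3n+4)$ |

By (H2) and (H3), the difference $\operatorname{pos}(Z+b)-\operatorname{pos}(Z+a)$ is $0$ for $n=0$, is $1$ for $n=1$, and is $0$ or $1$ for $n\ge2$. Lemma 1 now gives two conclusions.

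- In $F$, we have $\operatorname{rank}(Z+a)\le\operatorname{rank}(Z+b)$, strictly for $Z=\{x_1,x_2,y_2\}$.
- In $F\oplus G$, we have $\operatorname{rank}((Z+b)\cup J)\le\operatorname{rank}((Z+a)\cup J)$ for every set $J$ of arguments of $G$, strictly for $Z=\{x_1\}$ and $J=\emptyset$.

*Case 2: $Z$ meets $U$.* Both positions in $F$ are $0$ by (H4), so it suffices to compare entries. By (H3) and (H4), the classes $[S+a]$ and $[S+b]$ have equal height whenever $S$ is the nonempty support of a set that avoids $a$ and $b$.

Take a chain ending in the class of $Z+a$, and replace each such $[S+a]$ by $[S+b]$. If the chain contains $[a]$ or some $[ax_j]$, replace these classes, whose total height is at most $2$, by the single class $[b]$. The result is a chain ending in the class of $Z+b$, and $\Phi$ has not decreased. Hence $\operatorname{rank}(Z+a)\le\operatorname{rank}(Z+b)$ in $F$.

Conversely, take a chain ending in the class of $Z+b$, and replace each $[S+b]$ with $S\neq\emptyset$ by $[S+a]$. If $[b]$ occurs, then it is $C_1$, and it was followed by some $[S+b]$ with $S\ne\emptyset$. There are two possibilities.

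- If $S$ contains some $u\in U$, replace $[b]$ by $[u]$. By (H5), no height decreases.
- Otherwise $S\subseteq X$. Replace $[b]$ by the two classes $[a]$ and $[ax]$, for some $x\in S$. This leaves $\Phi$ unchanged and increases $r$ and all later indices. The removed term $h_1+2=4$ in the maximum is matched by $h_0+1=4$.

In each case we obtain a chain ending in the class of $Z+a$, and neither $\Phi_0$ nor $\Phi_1$ has decreased. Hence $\operatorname{rank}((Z+b)\cup J)\le\operatorname{rank}((Z+a)\cup J)$ in $F\oplus G$ for every $J$.

Together, the two cases show that $a$ Pareto-dominates $b$ in $F$ and that $b$ Pareto-dominates $a$ in $F\oplus G$. ∎
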